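# A Sharp Threshold and a Rigidity Theorem for the Local Peculiarity Factor

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The local peculiarity factor (LPF) scores a point by its distances to the nearest fraction $c$ of a distribution. Yang, Zhong, Yao and Wang stated that, for small $c$, it correctly orders any two points whose densities differ by more than $\epsilon$. In this paper, we sharpen that theorem in every dimension. First, we find the largest admissible $c$ over all densities with a given modulus of continuity. The threshold is sufficient for every conceptual distance. It is best possible when the modulus is concave, the distance is unbounded and $\epsilon$ is small. Second, we show that the original conclusion holds for a continuous density if and only if the density vanishes at infinity. Third, we treat $\epsilon=0$ for power distances. Among continuous densities with a finite mean, a connected positivity set and no flat part in that set, the LPF with a single $c\in(0,1)$ orders all points correctly if and only if the density is radially nonincreasing. A finite-sample guarantee is also given for Hölder densities and power distances.

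**Categories and Subject Descriptors:** H.2.8 [Database Applications]: Data mining

**General Terms:** Theory

**Keywords:** local peculiarity factor, $\epsilon$-sensitive peculiarity description, distance to a measure, moving planes, outlier detection

## 1. INTRODUCTION

Many outlier detectors sort the data by distances to near neighbors and report the top of the list. The intended outliers are the points of low probability density. What matters about such a score is therefore the order that it induces.

Yang *et al.* [14] formalized this through the notion of an $\epsilon$-sensitive peculiarity description. Their main result [14, Theorem 4] states that, for a continuous density on the line and any $\epsilon>0$, the local peculiarity factor (LPF) is such a description whenever its mass parameter $c$ is below some $c_0$. No value of $c_0$ is given. For a normal density they obtain a correct order at every $c$ [14, Theorem 3]. The qualitative result was later extended to a distance-based record LPF in several dimensions [15].

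For power distances, the LPF is an increasing function of the distance to a measure of Chazal *et al.* [3]. Gu *et al.* [9] used that function to detect anomalies whose support is separated from that of the normal data. Nearest neighbor scores have also been studied as density estimators [1, 6, 7, 16]. The closest quantitative result known to us is due to Taupin and Chazal [13, Theorem 12]. Let $V$ be the volume of the unit ball in $\mathbb R^d$. For an $L$-Lipschitz density and a power $\alpha\ge1$, they show that a decreasing function of the LPF is uniformly within $2((d+1)L^dc/V)^{1/(d+1)}$ of the density. This gives $\epsilon$-sensitivity for

$$c\le 4^{-(d+1)}\frac{V\epsilon^{d+1}}{(d+1)L^d}.\tag{1}$$

In this paper, we compare two scores directly, without passing through a density estimate.

- Theorem 1 gives a value of $c_0$ for every dimension, modulus of continuity and conceptual distance. It cannot be increased when the modulus is concave, the distance is unbounded and $\epsilon$ is small. In the Lipschitz case it has the same power of $\epsilon$ as (1), and is larger by a factor of more than $d\,2^{d+2}$.
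- Theorem 2 identifies the continuous densities for which some $c_0$ exists for every $\epsilon$. It shows that [14, Theorem 4] needs one more hypothesis.
- Theorem 3 concerns $\epsilon=0$. Radially nonincreasing densities are ordered correctly at every $c$. Conversely, for a power distance, a correct order at one value of $c$ forces this shape, provided that the density has a finite mean and a connected positivity set with no flat part. We know of no earlier converse of this kind for nearest neighbor scores.

The remaining sections are arranged as follows. Section 2 states these results and a version of the first for datasets. Section 3 works out examples, and Section 4 concludes. All the theorems are proved in the Appendix.

## 2. SENSITIVITY OF THE LOCAL PECULIARITY FACTOR

We first fix notation. Throughout, $p$ is a continuous probability density function (PDF) on $\mathbb R^d$, $|\cdot|$ is the Euclidean norm, and $B(x,r)$ is a closed ball. We write $F_x(r)=\int_{B(x,r)}p$. The conceptual distance is $\phi(|x-y|)$, where $\phi$ is continuous and strictly increasing with $\phi(0)=0$. A *power distance* is $\phi(r)=r^\alpha$ with $\alpha>0$.

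### 2.1 Local Peculiarity Factor

**Definition 1.** ([14, 15]) *For $c\in(0,1)$, let $r_c(x)$ be the smallest $r$ with $F_x(r)=c$, and let $B_x=B(x,r_c(x))$. The LPF of $x$ is*

$$LPF_c(x)=\int_{B_x}\phi(|y-x|)\,p(y)\,dy .$$

For $d=1$ this is the attribute LPF of [14]. For $d>1$ it uses distances between whole records, and is not a sum of attribute LPFs.

Put $K_r(v)=(\phi(r)-\phi(|v|))_+$. By Fubini's theorem,

$$LPF_c(x)=\int_0^\infty(c-F_x(r))_+\,d\phi(r)=\max_{r\ge0}\Big[c\phi(r)-\int K_r(y-x)p(y)\,dy\Big].\tag{2}$$

Indeed, the bracket equals $\int_0^r(c-F_x)\,d\phi$, so the maximizers are exactly the radii with $F_x(r)=c$. The second form is an instance of the variational formula for tail means [11].

**Definition 2.** ([14]) *Let $\epsilon\ge0$. A function $f$ is an $\epsilon$-sensitive peculiarity description of $p$ if $p(x_1)-p(x_2)>\epsilon$ implies $f(x_1)<f(x_2)$.*

We have added the case $\epsilon=0$, in which we call the description *exact*.

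### 2.2 The Sharp Threshold

A *modulus* is a continuous, strictly increasing and unbounded function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Let $\mathcal F(\omega)$ be the set of PDFs with $|p(x)-p(y)|\le\omega(|x-y|)$ for all $x,y$.

**Definition 3.** *For $\epsilon>0$, put $\rho=\omega^{-1}(\epsilon)$ and*

$$H(r)=\int_{B(0,r)}(\epsilon-\omega(|v|))_+\,dv,\qquad G(r)=\int_{B(0,r)}\omega(|v|)\,dv,\qquad m(\epsilon)=H(\rho).$$

*Let $H^{-1}$ be the inverse of $H$ on $[0,\rho]$. The critical mass is*

$$c^*(\epsilon)=\max\{c\in(0,m(\epsilon)]:J(c)\ge0\},\qquad J(c)=\int_0^c\big[\phi(G^{-1}(t))-\phi(H^{-1}(t))\big]dt .$$

Here $H$ describes the steepest peak of height $\epsilon$, and $G$ the steepest pit with bottom at height $0$. The number $J(c)$ is the LPF at the bottom of the pit minus the LPF at the top of the peak.

**Theorem 1.** *Let $\omega$ be a modulus and $\epsilon>0$. Then $c^*(\epsilon)$ is well defined and positive, and the following hold.*

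*(a) If $c\in(0,1)$ and $c\le c^*(\epsilon)$, then $LPF_c$ is $\epsilon$-sensitive for every $p\in\mathcal F(\omega)$.*

*(b) Suppose that $\omega$ is concave, $\phi$ is unbounded and $(2^d+1)\epsilon V\rho^d<1$. Then for every $c\in(c^*(\epsilon),1/2]$ there is a compactly supported $p\in\mathcal F(\omega)$ for which $LPF_c$ is not $\epsilon$-sensitive.*

In (b) we have $c^*(\epsilon)<1/3$, so $c^*(\epsilon)$ is the largest possible $c_0$. The order can fail in two ways: an isolated peak can hold less mass than $c$, or the walls of a pit can supply mass faster than a peak does. The main step of the proof shows that raising the peak and the pit by a common amount creates no new failure.

For Hölder densities and power distances, the threshold is determined by one scalar inequality.

**Corollary 1.** *Let $\omega(r)=Lr^\beta$ with $0<\beta\le1$, and let $\phi(r)=r^\alpha$. Put $\gamma=\beta/d$ and $\nu=\alpha/d$. Let $z$ be the largest number in $(0,1]$ with*

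$$(1+\gamma-z)^{1+\nu/(1+\gamma)}\,z^{-\nu/(1+\gamma)}+z\ \ge\ 1+\frac{\gamma}{1+\nu}.\tag{3}$$

*Then*

$$c^*(\epsilon)=\kappa VL^{-d/\beta}\epsilon^{1+d/\beta},\qquad \kappa=z^{1/\gamma}\,\frac{1+\gamma-z}{1+\gamma}.$$

*Moreover, $c^*(\epsilon)=m(\epsilon)$ if and only if $(1+\nu)\gamma^{\nu/(1+\gamma)}\ge1$.*

Theorem 1 also settles the qualitative question for an individual density.

**Theorem 2.** *Let $p$ be a continuous PDF. If $p(x)\to0$ as $|x|\to\infty$, then for every $\epsilon>0$ there is $c_0>0$ such that $LPF_c$ is $\epsilon$-sensitive for all $c<c_0$. Otherwise there is $\epsilon>0$ such that $LPF_c$ is not $\epsilon$-sensitive for any $c\in(0,1)$.*

**Example 1.** *On the line, center a triangle of height $1$ and base $2^{1-j}$ at each integer $j\ge1$. Their sum is a continuous PDF that does not vanish at infinity. Hence continuity alone does not suffice in [14, Theorem 4].*

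### 2.3 Exact Descriptions

We next ask when the tolerance $\epsilon$ can be removed. Call $p$ *radially nonincreasing* if $p(x)=q(|x-\mu|)$ for some point $\mu$ and some nonincreasing function $q$.

**Theorem 3.** *Let $p$ be a continuous PDF on $\mathbb R^d$.*

*(a) If $p$ is radially nonincreasing, then $LPF_c$ is exact for every $c\in(0,1)$ and every conceptual distance.*

*(b) Suppose that $\int|y|p(y)\,dy<\infty$, that $\Omega=\{p>0\}$ is connected, and that $p$ is not constant on any nonempty open subset of $\Omega$. If $LPF_c$ is exact for one $c\in(0,1)$ and one power distance, then $p$ is radially nonincreasing.*

Part (a) extends [14, Theorem 3] for $c<1$. Part (b) shows that, under its hypotheses, no other density is described exactly, however $c$ and $\alpha$ are tuned.

The proof of (b) uses Alexandrov's method of moving planes, developed in [8, 12] and applied to integral equations in [4, 10]. Three features need care here. The radius of the kernel depends on the point and on the unknown density. The score grows at infinity. Finally, exactness gives a monotone relation between $p$ and the score, but no Lipschitz bound on that relation.

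### 2.4 A Guarantee for Datasets

For a dataset $X_1,\dots,X_n$, let $R_j(x)$ be the distance from $x$ to its $j$th nearest data point. The sample LPF for a power distance is $\sum_{j\le k}R_j(x)^\alpha$. In the setting of Corollary 1, the inverse function of $c^*$ is

$$\epsilon^*(c)=L^{d/(d+\beta)}\big(c/(\kappa V)\big)^{\beta/(d+\beta)}.$$

**Theorem 4.** *In the setting of Corollary 1, there is $C=C(d,\alpha,\beta)$ with the following property. Let $X_1,\dots,X_n$ be independent with PDF $p\in\mathcal F(\omega)$, let $C\log n\le k\le n/2$ with $k\geq 1$, and put $\eta=\sqrt{(\log n)/k}$. With probability at least $1-1/n$, the sample LPF is $\epsilon$-sensitive on all of $\mathbb R^d$ for*

$$\epsilon=(1+C\eta)\,\epsilon^*(k/n)+C\eta\sup p .$$

No lower bound on the density and no condition on its support is needed.

## 3. EXAMPLES

The examples below are consequences of the theorems. We report no experiments on data.

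### 3.1 Lipschitz Densities

Let $\omega(r)=Lr$, so that $m(\epsilon)=V\epsilon^{d+1}/((d+1)L^d)$. Direct integration gives $H\ge G$ on $[0,r_*]$, where $r_*=\rho(d+1)/(2d)$. For every conceptual distance, therefore,

$$c^*(\epsilon)\ \ge\ H(r_*)=d\Big(\frac{d+1}{2d}\Big)^{d+1}m(\epsilon).$$

The ratio of this bound to the right side of (1) is $d\,2^{d+1}(1+1/d)^{d+1}$, which exceeds $d\,2^{d+2}$.

On the line, the setting of [14], we obtain

$$c^*(\epsilon)=\epsilon^2/L$$

for every $\phi$. This is best possible when $\phi$ is unbounded and $\epsilon^2<L/6$.

For $\phi(r)=r$, the last condition of Corollary 1 reads $(1+1/d)^{d+1}\ge d$. It holds exactly for $d\le3$. Thus isolated peaks determine the threshold up to dimension three, and pits determine it from dimension four on.

### 3.2 Exact and Inexact Descriptions

Fix a power distance and any $c\in(0,1)$. By Theorem 3, a nondegenerate normal distribution is described exactly if and only if its covariance is a multiple of the identity. The mixture $\frac12(N(2,1)+N(-2,1))$ studied in [14] is never described exactly, although Theorem 2 applies to it.

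Connectedness cannot be dropped from Theorem 3(b). Take an equal mixture of two distant copies of a compactly supported, radially nonincreasing PDF, and let $c<1/2$. Within a large fixed distance of either center, the LPF involves only that copy, so Theorem 3(a) gives the correct order there. Everywhere else $p=0$, and the LPF exceeds all its values on the support. The description is therefore exact.

## 4. CONCLUSIONS

We have determined the continuous densities for which the LPF is $\epsilon$-sensitive at small mass for every $\epsilon$. We have found the largest admissible mass for concave moduli, unbounded distances and small $\epsilon$. For power distances, and under the hypotheses of Theorem 3(b), we have shown that exactness characterizes radially nonincreasing densities. We have not classified the exact descriptions of densities with flat parts, disconnected positivity sets or infinite mean.

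## APPENDIX

We begin with the shape of $J$. On $[0,\rho]$, the derivative of $H-G$ is $dVr^{d-1}(\epsilon-2\omega(r))$, which is first positive and then negative. Let $r_*$ be the largest $r\in(0,\rho]$ with $H(r)\ge G(r)$. Then $H>G$ on $(0,r_*)$ and $H<G$ on $(r_*,\rho]$. So the integrand of $J$ is positive for $0<t<H(r_*)$ and negative for $H(r_*)<t\le m(\epsilon)$. Hence $c^*=c^*(\epsilon)$ is well defined, and

$$c^*\ge H(r_*)>0,\qquad J\ge0\text{ on }(0,c^*],\qquad J<0\text{ on }(c^*,m(\epsilon)].\tag{4}$$

For a continuous function $g\ge0$ of any total mass, put

$$\Lambda_c(g)=\int_0^\infty\Big(c-\int_{B(0,r)}g\Big)_+d\phi(r).$$

**Lemma 1.** *Let $g_1,g_2\ge0$ be continuous, with $|g_i(v)-g_i(0)|\le\omega(|v|)$ for all $v$. If $g_1(0)-g_2(0)>\epsilon$ and $0<c\le c^*(\epsilon)$, then $\Lambda_c(g_1)<\Lambda_c(g_2)$.*

*Proof.* Put $a=g_2(0)$ and

$$H_a(r)=\int_{B(0,r)}(a+\epsilon-\omega(|v|))_+\,dv,\qquad G_a(r)=\int_{B(0,r)}(a+\omega(|v|))\,dv .$$

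For every $r>0$ we have $\int_{B(0,r)}g_1>H_a(r)$ and $\int_{B(0,r)}g_2\le G_a(r)$. Since $H_a(\rho)\ge m(\epsilon)\ge c$, the value $\Lambda_c(g_1)$ is finite. Therefore

$$\Lambda_c(g_2)-\Lambda_c(g_1)>\int_0^\infty j_a\,d\phi,\qquad j_a=\min(H_a,c)-\min(G_a,c).$$

It remains to show that this integral is nonnegative. On $[0,\rho]$ we have $H_a=H+aVr^d$ and $G_a=G+aVr^d$.

Suppose that $H_a(r_*)\ge c$. Then $j_a\ge0$ on $[0,r_*]$, because $H_a\ge G_a$ there. Also $j_a\ge0$ on $[r_*,\infty)$, because $\min(H_a,c)=c$ there.

Suppose instead that $H_a(r_*)<c$, which forces $r_*<\rho$. We compare $j_a$ with $j_0$.

- On $[0,r_*]$, the functions $H,G,H_a,G_a$ are all below $c$. So $j_a=H-G=j_0$.
- On $[r_*,\rho]$, the number $-j_a$ is the length of $[H_a,G_a]\cap(-\infty,c]$. The interval $[H_a,G_a]$ is $[H,G]$ shifted to the right. So $j_a\ge j_0$.
- On $[\rho,\infty)$, all four functions are at least $m(\epsilon)\ge c$. So $j_a=j_0=0$.

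By Fubini's theorem and (4), $\int j_a\,d\phi\ge\int j_0\,d\phi=J(c)\ge0$. ■

**The Proof of Theorem 1:** Part (a) follows from (2) and Lemma 1 with $g_i(v)=p(x_i+v)$.

For (b), by (4), either $c>m(\epsilon)$, or $c\le m(\epsilon)$ and $J(c)<0$. By continuity, the alternative that holds and the smallness condition both persist when $\epsilon$ is slightly increased. After this increase, it suffices to find $p\in\mathcal F(\omega)$ and $x_1$ with $p(x_1)-p(0)=\epsilon$ and $LPF_c(x_1)>LPF_c(0)$. Define

$$q_1(y)=(\epsilon-\omega(|y-x_1|))_+,\qquad q_2(y)=\omega\big(\min(|y|,2\rho-|y|)_+\big),\qquad q_3(y)=(s-\omega(|y-x_3|))_+ .$$

The mass of $q_1+q_2$ is at most $(2^d+1)\epsilon V\rho^d<1$. Choose $s$ so that $p=q_1+q_2+q_3$ has mass one. Then choose $x_3$, and after it $x_1$, so that the three supports are disjoint.

A concave modulus is subadditive, so each $q_i$ has modulus $\omega$. So does $p=\max_iq_i$. Also $p(x_1)=\epsilon$ and $p(0)=0$.

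If $c\le m(\epsilon)$ and $J(c)<0$, then $r_*<\rho$, so $G(\rho)>H(\rho)\ge c$. On $[0,\rho]$ we have $F_{x_1}=H$ and $F_0=G$. Hence $LPF_c(0)-LPF_c(x_1)=J(c)<0$.

If $c>m(\epsilon)$, let $T$ be the distance from $x_1$ to the support of $q_2+q_3$. Then $LPF_c(x_1)\ge(c-m(\epsilon))\phi(T)$. The mass of $q_2+q_3$ exceeds $1/2\ge c$, so $LPF_c(0)$ has a bound independent of $x_1$. Taking $x_1$ far enough away finishes the proof. ■

**The Proof of Corollary 1:** Write $c=H(r)$ with $0<r\le\rho$, and put $t=(r/\rho)^d$ and $z=t^\gamma$. Integration gives

$$c=\epsilon V\rho^d\,\frac{t(1+\gamma-z)}{1+\gamma}.$$

The number $s=(G^{-1}(c)/\rho)^d$ satisfies $s^{1+\gamma}=t(1+\gamma-z)$. Hence

$$\frac{J(c)}{\epsilon V\rho^{d+\alpha}}=\int_0^sv^{\nu+\gamma}dv-\int_0^tv^\nu(1-v^\gamma)\,dv=\frac{s^{1+\nu+\gamma}+zt^{1+\nu}}{1+\nu+\gamma}-\frac{t^{1+\nu}}{1+\nu}.$$

Multiplying by $(1+\nu+\gamma)t^{-1-\nu}$ shows that $J(c)\ge0$ is equivalent to (3). Since $c$ increases with $z$ and $\rho=(\epsilon/L)^{1/\beta}$, the formula for $c^*$ follows. Setting $z=1$ in (3) gives the last claim. ■

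**The Proof of Theorem 2:** If $p$ vanishes at infinity, it is uniformly continuous. Then $\omega(r)=r+\sup_{|x-y|\le r}|p(x)-p(y)|$ is a modulus, and Theorem 1(a) applies.

Otherwise there are $\epsilon>0$ and points $x_j$ with $|x_j|\to\infty$ and $p(x_j)>2\epsilon$. Since $p$ is integrable, some $x_0$ has $p(x_0)<\epsilon$. Fix any $c\in(0,1)$. We have $F_{x_j}(r)\to0$ for every $r$, so (2) and Fatou's lemma give

$$\liminf_jLPF_c(x_j)\ge c\sup\phi>c\,\phi(r_c(x_0))\ge LPF_c(x_0).$$

Thus the pair $x_j,x_0$ violates Definition 2 for large $j$. ■

In the next two proofs we write $u=LPF_c$.

**Lemma 2.** *Let $x\ne x'$, let $\sigma$ be the reflection that exchanges them, and let $\Sigma$ be the open half-space of points closer to $x$. Suppose that $w=p\circ\sigma-p$ is nonnegative on $\Sigma$. Then $u(x)\ge u(x')$. Equality implies that $w=0$ on $B(x,r_c(x'))$.*

*Proof.* Use the radius $r=r_c(x')$ in (2) at both points, and fold the integral across the hyperplane:

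$$u(x)-u(x')\ge\int\big[K_r(y-x')-K_r(y-x)\big]p(y)\,dy=\int_\Sigma\big[K_r(y-x)-K_r(y-x')\big]w(y)\,dy .$$

The last bracket is nonnegative on $\Sigma$, and positive at the points of $\Sigma$ with $|y-x|<r$. This proves the inequality. Equality forces $w=0$ on $B(x,r)\cap\overline\Sigma$. The reflection maps the rest of $B(x,r)$ into this set, and $w\circ\sigma=-w$. ■

**The Proof of Theorem 3:** (a) Suppose that $p(x')>p(x)$. Then $|x'-\mu|<|x-\mu|$. In the notation of Lemma 2, this gives $|\sigma y-\mu|\le|y-\mu|$ for $y\in\Sigma$, so $w\ge0$ on $\Sigma$. Since $w(x)>0$, the lemma yields $u(x)>u(x')$.

(b) Let $\phi(r)=r^\alpha$. Exactness means that

$$u(x_1)\le u(x_2)\ \Longrightarrow\ p(x_1)\ge p(x_2).\tag{5}$$

Steps 1–3 below hold for any choice of origin.

*Step 1: decay of $p$.* We have $r_c(z)\le|z|+r_c(0)$, so $B_z\subset B(z,2|z|)$ for large $|z|$. For each $y$, the ratio $|z-y|/|z|$ tends to $1$ as $|z|\to\infty$. Bounded convergence gives $u(z)/|z|^\alpha\to c$.

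By (5), when $|y|$ is large we have $p\ge p(y)$ on the shell $\{|y|/4\le|z|\le|y|/2\}$. The integral of $|z|p(z)$ over this shell tends to $0$. Therefore

$$p(y)=o(|y|^{-d-1}).\tag{6}$$

In particular, $p$ is bounded and uniformly continuous, and $r_c\ge r_0:=(c/(V\sup p))^{1/d}$ everywhere. Since $u$ tends to infinity, (5) also shows that $\Omega=\mathbb R^d$ whenever $\Omega$ is unbounded.

*Step 2: the gradient of $u$.* We use Danskin's theorem [5] in the following form. Let a function of $(x,r)$ and its $x$-gradient be jointly continuous, with $r$ in a compact set. If at each $x$ all maximizing values of $r$ give the same gradient, then the maximum over $r$ is $C^1$ and has that gradient.

The function $|v|^{\alpha-1}$ is locally integrable, so the bracket in (2) has the required continuity. Its maximizers are locally bounded in $x$. The corresponding balls differ by sets of probability zero. Hence $u$ is $C^1$, with

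$$\nabla u(x)=\alpha\int_{B_x}|x-y|^{\alpha-2}(x-y)\,p(y)\,dy .\tag{7}$$

For $\alpha=2$ this is the gradient formula of [3].

We also have

$$p(x_1)=p(x_2)>0\ \Longrightarrow\ u(x_1)=u(x_2).\tag{8}$$

Indeed, if $u(x_1)<u(x_2)$, then by (5) the density would be a positive constant on the nonempty open set $\{u(x_1)<u<u(x_2)\}$.

*Step 3: behavior at infinity.* Put $U=(u/c)^{2/\alpha}$, which is $C^1$ since $u>0$. Put $b(z)=c^{-1}\int_{B_z}y\,p(y)\,dy$, which is bounded. We claim that, as $|z|\to\infty$,

$$U(z)=|z|^2-2z\cdot b(z)+o(|z|),\qquad\nabla U(z)=2z-2b(z)+o(1).\tag{9}$$

Write $R=|z|$ and $\theta=z/R$. By (6), the part of $B_z$ where $|y|>R/2$ contributes $o(R^{-1})$ to the mass and $o(1)$ to $b$. It contributes $o(R^{\alpha-1})$ to $u$ and $o(R^{\alpha-2})$ to $\nabla u$. For $|y|\le R/2$, Taylor's formula gives

$$|z-y|^\alpha=R^{\alpha-1}\big[R-\alpha\,\theta\cdot y+O(|y|^2/R)\big],$$

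$$|z-y|^{\alpha-2}(z-y)=R^{\alpha-2}\big[z-y+(2-\alpha)(\theta\cdot y)\theta+O(|y|^2/R)\big].$$

By dominated convergence, $R^{-1}\int_{|y|\le R/2}|y|^2p(y)\,dy\to0$. Thus

$$\frac uc=R^\alpha\Big[1-\frac{\alpha\,\theta\cdot b}R+o(R^{-1})\Big],\qquad\frac{\nabla u}{c\alpha}=R^{\alpha-2}\big[z-b+(2-\alpha)(\theta\cdot b)\theta+o(1)\big].$$

The first expansion gives the first part of (9). In $\nabla U=2(u/c)^{2/\alpha-1}\nabla u/(c\alpha)$, the terms in $(\theta\cdot b)\theta$ cancel, which gives the second part.

Suppose now that $\Omega=\mathbb R^d$. For a unit vector $\theta$, let $t(\theta)$ be the unique number for which $\{\theta\cdot y>t(\theta)\}$ has probability $c$. Put $\bar b(\theta)=c^{-1}\int_{\theta\cdot y>t(\theta)}y\,p(y)\,dy$. Then

$$|z_j|\to\infty,\quad z_j/|z_j|\to\theta\quad\Longrightarrow\quad b(z_j)\to\bar b(\theta).\tag{10}$$

To see this, write $B_{z_j}=\{y:|z_j|-|z_j-y|\ge t_j\}$ with $t_j=|z_j|-r_c(z_j)$. We have $|z_j|-|z_j-y|\to\theta\cdot y$ for every $y$. Each ball has probability $c$, so the only possible limit point of $t_j$ in $[-\infty,\infty]$ is $t(\theta)$. The indicators of the balls therefore converge almost everywhere, and (10) follows by dominated convergence.

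*Step 4: starting the planes.* Fix a unit vector $e$. Let $\sigma_\lambda$ be the reflection in $\{y\cdot e=\lambda\}$, and let $\Sigma_\lambda=\{y\cdot e>\lambda\}$. Call $\lambda$ *good* if $p\circ\sigma_\lambda\ge p$ on $\Sigma_\lambda$. For $x\in\Sigma_\lambda$,

$$|x|^2-|\sigma_\lambda x|^2=2\lambda\,|x-\sigma_\lambda x|.\tag{11}$$

By (9), the gradient of $U(z)-|z|^2$ is bounded on $\mathbb R^d$, say by $A$. So for $\lambda\ge A/2$ we have $U\circ\sigma_\lambda\le U$ on $\Sigma_\lambda$, and $\lambda$ is good by (5).

The good values form a closed set. They are bounded below, because $\Sigma_\lambda$ has probability at most $1/2$ when $\lambda$ is good. Let $\lambda^*$ be the smallest number such that all $\lambda\ge\lambda^*$ are good. We will show that $p\circ\sigma_{\lambda^*}=p$.

Translate so that $\lambda^*=0$. Write $\sigma=\sigma_0$, $\Sigma=\Sigma_0$ and $w=p\circ\sigma-p$. Then $w\ge0$ on $\Sigma$ and $w\circ\sigma=-w$. Assume, for a contradiction, that $w\not\equiv0$.

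*Step 5: $w$ does not vanish identically on any open set that meets $\Omega$.* Let $\Omega'$ be the open set of points of $\Omega$ that have a neighborhood on which $w=0$. Take $x\in\Omega'$ with $x\cdot e\ne0$. By (8), $u(x)=u(\sigma x)$. Apply Lemma 2 at whichever of $x,\sigma x$ lies in $\Sigma$. Together with $w\circ\sigma=-w$, it gives $w=0$ on $B(x,r_0)$.

Such points $x$ are dense in $\Omega'$, and $r_0$ is fixed. So $\Omega'$ is relatively closed in $\Omega$. If it were nonempty, connectedness would give $w=0$ on $\Omega$, and hence on $\Omega\cup\sigma\Omega$. Outside this union, $p=p\circ\sigma=0$. This contradicts $w\not\equiv0$, so $\Omega'$ is empty.

*Step 6: the contradiction.* By minimality, there are values $\lambda_j\uparrow0$ that are not good. Choose $x_j\in\Sigma_{\lambda_j}$ with $p(x_j)>p(x_j')$, where $x_j'=\sigma_{\lambda_j}x_j$. Then $x_j\in\Omega$, the vector $x_j-x_j'$ is a positive multiple of $e$, and exactness gives

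$$U(x_j)<U(x_j').\tag{12}$$

After passing to a subsequence, one of four cases occurs. In the last two, $\Omega=\mathbb R^d$ by Step 1.

(i) *$x_j\to x$ with $x\cdot e>0$.* By (12), $u(x)\le u(\sigma x)$. Lemma 2 gives $w=0$ on $B(x,r_0)$. Since $x\in\overline\Omega$, this contradicts Step 5.

(ii) *$x_j\to x$ with $x\cdot e=0$.* By (12) and the mean value theorem, $e\cdot\nabla u(x)\le0$. But $B_x$ is invariant under $\sigma$, and its interior meets $\Omega$. So (7) and Step 5 give

$$e\cdot\nabla u(x)=\alpha\int_{B_x\cap\Sigma}|x-y|^{\alpha-2}(y\cdot e)\,w(y)\,dy>0 .$$

(iii) *$|x_j|\to\infty$ and $x_j/|x_j|\to\theta$ with $\theta\cdot e=0$.* Then $|x_j-x_j'|=o(|x_j|)$, so the whole segment $[x_j',x_j]$ tends to infinity in the direction $\theta$. By (9) and (10), the average of $e\cdot\nabla U$ over this segment is $2\lambda_j-2e\cdot\bar b(\theta)+o(1)$. The average is negative by (12), so $e\cdot\bar b(\theta)\ge0$. But the half-space $\{\theta\cdot y>t(\theta)\}$ is invariant under $\sigma$. So Step 5 gives

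$$c\,e\cdot\bar b(\theta)=-\int_{\Sigma\cap\{\theta\cdot y>t(\theta)\}}(y\cdot e)\,w(y)\,dy<0 .$$

(iv) *$|x_j|\to\infty$ and $x_j/|x_j|\to\theta$ with $\theta\cdot e>0$.* Put $\theta'=\sigma\theta$, so that $x_j'/|x_j|\to\theta'$. By (11), $|x_j|^2-|x_j'|^2=o(|x_j|)$. Dividing (12) by $|x_j|$ and using (9) and (10), we get $\theta\cdot\bar b(\theta)\ge\theta'\cdot\bar b(\theta')$. On the other hand, with $t=t(\theta')$,

$$c\,\theta'\cdot\bar b(\theta')=ct+\int(\theta'\cdot y-t)_+\,p(y)\,dy,\qquad c\,\theta\cdot\bar b(\theta)\le ct+\int(\theta\cdot y-t)_+\,p(y)\,dy .$$

Subtracting and folding gives

$$c\big[\theta'\cdot\bar b(\theta')-\theta\cdot\bar b(\theta)\big]\ge\int_\Sigma\big[(\theta\cdot y-t)_+-(\theta'\cdot y-t)_+\big]w(y)\,dy .$$

On $\Sigma$ we have $\theta\cdot y>\theta'\cdot y$. So the last bracket is nonnegative, and it is positive on the nonempty open set $\Sigma\cap\{\theta\cdot y>t\}$. By Step 5 the integral is positive, a contradiction.

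All four cases are impossible, so $w\equiv0$.

*Step 7: conclusion.* For every $e$, the density is symmetric about the hyperplane $\{y\cdot e=\lambda^*\}$, which must therefore contain the mean. Take the mean as the origin. Then $p$ is invariant under all reflections that fix the origin, so it is radial. For $0\le s<s'$, the value $(s+s')/2$ is good, which gives $p(se)\ge p(s'e)$. ■

**The Proof of Theorem 4:** Let $P$ be the distribution with PDF $p$, and let $P_n$ be the empirical distribution. Balls have VC dimension $d+1$. The relative Vapnik–Chervonenkis inequalities [2] therefore give a constant $C_d$ such that, with probability at least $1-1/n$, every ball $B$ satisfies

$$|P_n(B)-P(B)|\le C_d\Big(\sqrt{P(B)(\log n)/n}+(\log n)/n\Big).$$

We work on this event. Put $c=k/n$, $\tau=3C_d\eta$ and $\hat F_x(r)=P_n(B(x,r))$. Take $C$ so large that $\eta\le1$ and $\tau\le1/2$.

If $F_x(r)\le2c$, then $|\hat F_x(r)-F_x(r)|\le\tau c$. If $F_x(r)>2c$, the same bound at a smaller radius of mass $2c$ gives $\hat F_x(r)\ge c$. The sample LPF divided by $n$ is $\hat f(x)=\int_0^\infty(c-\hat F_x)_+\,d\phi$. Hence, by (2), for all $x$,

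$$LPF_{(1-\tau)c}(x)\le\hat f(x)\le LPF_{(1+\tau)c}(x).$$

For $\lambda=1\pm\tau$, put $g_{x,\lambda}(v)=\lambda^{-1-d/\alpha}p(x+\lambda^{-1/\alpha}v)$. Its mass on $B(0,r)$ is $\lambda^{-1}F_x(\lambda^{-1/\alpha}r)$. A change of variable then gives $LPF_{\lambda c}(x)=\Lambda_c(g_{x,\lambda})$. Each $g_{x,\lambda}$ has modulus $L'r^\beta$, where $L'=L(1-\tau)^{-1-(d+\beta)/\alpha}$.

Suppose that $\hat f(x_1)\ge\hat f(x_2)$. Then $\Lambda_c(g_{x_1,1+\tau})\ge\Lambda_c(g_{x_2,1-\tau})$. Lemma 1 and Corollary 1, with $L'$ in place of $L$, give

$$(1+\tau)^{-1-d/\alpha}p(x_1)-(1-\tau)^{-1-d/\alpha}p(x_2)\le(L'/L)^{d/(d+\beta)}\,\epsilon^*(c).$$

Each of the three coefficients is $1+O(\tau)$, with a constant depending only on $d,\alpha,\beta$. After enlarging $C$, we obtain $p(x_1)-p(x_2)\le(1+C\eta)\epsilon^*(c)+C\eta\sup p$. ■
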